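\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\t{^{\top}}
\def\id{\mathbf 1}
\def\cJ{\mathcal J}
\def\cU{\mathcal U}
\def\cT{\mathcal T}
\def\cM{\mathcal M}
\def\cP{\mathcal P}
\def\cB{\mathcal B}
\def\cR{\mathcal R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\cn}[1]{\Vert #1\Vert_{\mathrm c}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Minimax Boundary Estimation in Polynomial Time for Nonparametric Segmented Regression with Smooth Designs}
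\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Segmented regression models are usually fitted with linear regimes, exogenous errors and a combinatorial search for the boundaries. We show that under a smooth design the boundaries can be located without any of the three. The regression function is an unspecified H\"older function on each cell cut out by an unknown, bounded number of separated hyperplanes in $\R^d$, and the $T$ observations are mixing. The unknown design has subexponential tails and a score with bounded fourth moments. Each jump correlates with a polynomial of bounded degree, the response satisfies moment conditions, and a bound on the constants in all these conditions is known. If $T$ exceeds a power of $d$ determined by this bound, an algorithm with $T\,\mathrm{poly}(d)$ operations selects the number of boundaries consistently and estimates them at the minimax rate $d/T$. In contrast, estimating the regression function over the same class takes exponentially many observations. Under a non-clustering condition, one more step gives normal confidence intervals for the intercepts and for normalized slopes bounded away from $\pm1$. Their length is of order $\sqrt d\log T/T$, which is optimal up to the logarithm. Lower bounds show that neither the condition on the score nor that on the jumps can be dropped, and that for statistical query algorithms the power of $d$ must grow with the number of boundaries.
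\end{abstract}

\section{Introduction}

A segmented regression model divides the covariate space into a few regimes and describes the response separately in each. In many applications the division is the main object of interest, since it says which patients respond to a treatment or which weather conditions trap pollution. One would therefore like to know how many boundaries there are and where they lie, with as little commitment as possible to a model inside the regimes.

When the split is along a known scalar variable, the theory is mature. A fixed jump can be located at the rate $1/T$ from $T$ observations \cite{chan}, also when there are several thresholds \cite{liling}. The rate persists under nonparametric regimes \cite{porteryu} and under endogeneity without instruments \cite{yuphillips}. A single boundary that is an unknown hyperplane between linear regimes was studied in \cite{seolinton,lee,yufan,kang}, and parallel hyperplanes in \cite{lili}. For one hyperplane, \cite{mbmr} obtained a normal limit at nearly the rate $1/T$ in fixed dimension. For one hyperplane between two constant regimes in growing dimension $d$, \cite{mbr} obtained the rate $(d/T)\log(T/d)$ under a different design condition from ours. Yan and Chen \cite{yanchen} allowed two intersecting hyperplanes with temporally dependent data. They derived the compound Poisson limit of the least squares estimator in fixed dimension, computed it by mixed integer programming, and supplied a smoothed bootstrap and a rule for merging regimes.

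These estimators of hyperplanes have two limitations. They rely on correctly specified regimes, and they are defined as global minimizers of nonconvex criteria, for which exhaustive search is exponential in $d$. Both limitations appear in the two problems with which \cite{yanchen} closes. One is to handle endogenous splitting variables when the boundary is multivariate, which adds an unknown function of all covariates to the model. The other is to handle more than two hyperplanes, where the number of possible configurations and the computation become obstacles. General methods for jump sets \cite{kt,henneuse} do not resolve these problems, as their rates deteriorate with $d$ in the usual nonparametric way.

This paper addresses the two problems together and lets the dimension grow. Our starting point is that the regimes need not be estimated at all. If the design density is smooth, a weighted contrast between adjacent thin slabs cancels any H\"older function, with an error that does not depend on $d$. What remains is an integral of the jump over the boundary. We use such contrasts to screen directions, to count boundaries and to construct Newton steps.

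We obtain three results. They concern a bounded number of separated boundaries with H\"older regimes, a smooth subexponential design, and jumps that correlate with polynomials of bounded degree. The first two require a known bound on the constants of the model and $T\ge(d+1)^{C_0}$, where $C_0$ depends on that bound.
\begin{enumerate}
\item An algorithm with $T\,\mathrm{poly}(d)$ operations finds the number of boundaries and locates each with error $O_p(d/T)$ (Theorem \ref{thm:main} and Proposition \ref{prop:cost}). The rate has no logarithmic factor and is the same for every H\"older exponent.
\item Under a non-clustering condition, a one-step estimator of any nondegenerate linear functional of a boundary is asymptotically normal, with standard error of order $\sqrt d\log T/T$ (Theorem \ref{thm:clt}). No resampling or density estimation is needed.
\item The first rate is minimax and the second is minimax up to the logarithm (Theorem \ref{thm:minimax}). Without the condition on the design or that on the jumps, even counting the boundaries takes exponentially many observations (Theorem \ref{thm:imposs}). For statistical query algorithms the exponent of $d$ must grow with the number of boundaries (Theorem \ref{thm:sq}).
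\end{enumerate}

Several ingredients have precedents. Difference kernels for jumps were used in \cite{muller}, and locating a jump as a zero crossing in \cite{gtz}. Reducing dimension by the outer product of gradients goes back to \cite{samarov,hjps}. Applying it to a fitted polynomial and then searching the reduced space is due to \cite{dkktz}, and \cite{tv} added a gradient penalty and treated Boolean functions of several halfspaces. Both works assume Gaussian covariates; log-concave covariates are treated by other means in \cite{dkm}. These papers bound a classification error, and for general functions of several halfspaces their running times are superpolynomial in the inverse accuracy. Refining a halfspace within shrinking slabs is the localization method of \cite{bbz,abl,yanzhang}, and our weights follow the generalized method of moments \cite{hansen}. The new elements are the dimension-free expansion in Proposition \ref{prop:exp}, a screening argument that does not need the polynomial to approximate the regression function, and weights that produce a Newton step when the jump is an unknown function that may change sign.

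Section 2 specifies the model. Section 3 gives the assumptions, the estimator and its rate. Section 4 concerns computation, Section 5 confidence intervals and Section 6 statistical lower bounds. Section 7 discusses the limitations. The proofs are in the appendices.

\section{Model setup}

We begin with notation. For $x\in\R^d$ let $z=(1,x\t)\t$, and define $Z$ from $X$ in the same way. For $a\in\R^{d+1}$, let $\bar a\in\R^d$ be $a$ without its first element, and let $e_0=(1,0,\dots,0)\t$. The Euclidean and operator norms are written $\norm\cdot$. Hyperplanes are indexed by $\Gamma=\{\gamma\in\R^{d+1}:\norm{\bar\gamma}=1\}$ through $H(\gamma)=\{x:z\t\gamma=0\}$, and $\dist(\gamma,\gamma')=\min(\norm{\gamma-\gamma'},\norm{\gamma+\gamma'})$. The tangent space of $\Gamma$ at $\gamma$ is $\cT(\gamma)=\{a:\bar a\t\bar\gamma=0\}$, with orthogonal projection $\Pi_\gamma$. The space of polynomials on $\R^d$ of degree at most $k$ is $\cP_k$, and $\cn w$ is the Euclidean norm of the monomial coefficients of $w$.

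We observe a stationary series $\{(Y_t,X_t)\}_{t=1}^T$ with $X_t\in\R^d$ and
\begin{equation}\label{eq:model}
Y_t=m(X_t)+\varepsilon_t,\qquad \E(\varepsilon_t\mid X_t)=0,\qquad m(x)=g_{s(x)}(x),
\end{equation}
where $s(x)=(\sgn z\t\gamma_1,\dots,\sgn z\t\gamma_L)$. The number $L\ge0$, the boundaries $\gamma_j\in\Gamma$ and the functions $g_s:\R^d\to\R$, $s\in\{-1,1\}^L$, are all unknown. Boundaries are identified up to order and sign. The other hyperplanes cut $H_j=H(\gamma_j)$ into \emph{faces}, on which the jump is
\[
J_j(x)=\lim_{u\downarrow0}\{m(x+u\bar\gamma_j)-m(x-u\bar\gamma_j)\}.
\]
Let $(Y,X,\varepsilon)$ have the stationary law, let $p$ be the density of $X$, and let $\sigma$ be surface measure. We write
\[
\av F_\gamma=\int_{H(\gamma)}Fp\,d\sigma,\qquad \av F_j=\av F_{\gamma_j},\qquad
\norm w_{1,r}=\big[\E\{w(X)^2+\norm{\nabla w(X)}^2\}^{r/2}\big]^{1/r}.
\]

\begin{remark}\label{rem:endo}
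The vector $X$ collects the regressors and the splitting variables, and we need not know which are which. The four-regime model of \cite{yanchen} has $L=2$ and $g_s(x)=z\t\beta_s$. Its degenerate submodels are also of the form \eqref{eq:model}, since a jump may vanish on some faces. If the structural error $u_t$ of such a linear model is endogenous, with $\E(u_t\mid X_t)=g(X_t)$, then \eqref{eq:model} holds with $g_s(x)=g(x)+z\t\beta_s$.
\end{remark}

\section{Estimation and asymptotic properties}

This section states the conditions, shows how two slab contrasts identify the boundaries, and then constructs the estimator.

\subsection{Identification}

One integer $A\ge2$ bounds all the constants. It does not change with $d$ or $T$.

\begin{assumption}[temporal dependence]\label{a:mix}
The series is strictly stationary. Its $\rho$-mixing and $\beta$-mixing coefficients satisfy $\sum_{t\ge1}\rho(t)\le A$ and $\beta(t)\le(d+1)^Ae^{-t/A}$.
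\end{assumption}

\begin{assumption}[design]\label{a:design}
The density $p$ is locally Lipschitz. With $S=\nabla p(X)/p(X)$, every unit vector $u$ satisfies $\E\exp(|u\t X|/A)\le2$ and $\E(u\t S)^4\le A$.
\end{assumption}

\begin{assumption}[regimes and errors]\label{a:reg}
(i) For every $s$, $\E g_s(X)^{12}\le A$ and
\[
|g_s(x)-g_s(x')|\le A\max(\norm{x-x'}^{1/A},\norm{x-x'}).
\]
(ii) $\E(\varepsilon^8\id\{|Z\t\gamma|\le h\})\le A\min(h,1)$ for all $\gamma\in\Gamma$ and $h>0$.
\end{assumption}

\begin{assumption}[identification]\label{a:id}
(i) $L\le A$, $\norm{\gamma_j}\le A$, and $\dist(\gamma_i,\gamma_j)\ge1/A$ for $i\ne j$. (ii) For each $j$ there is $q_j\in\cP_A$ with $\norm{q_j}_{1,8}\le1$, $\cn{q_j}\le(d+1)^A$ and $\av{J_jq_j}_j\ge1/A$.
\end{assumption}

Let $\cM(A,d)$ be the class of models satisfying Assumptions \ref{a:mix}--\ref{a:id}.

Assumption \ref{a:design} holds, for a suitable $A$, for normal designs with bounded mean and with covariance eigenvalues bounded away from $0$ and $\infty$. It still holds after adding any independent vector with uniformly subexponential projections, because the new score is a conditional expectation of the normal one. The design may thus have many modes, and no lower bound on its density is imposed. Assumption \ref{a:reg}(i) allows an arbitrarily small H\"older exponent, and (ii) holds for a suitable $A$ if $\E(\varepsilon^8\mid X)$ is bounded. Assumption \ref{a:id}(i) allows the boundaries to intersect or to be parallel. The polynomials in (ii) need not be known. In three important cases, (ii) follows from the usual requirement of a non-vanishing jump.

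\begin{proposition}\label{prop:suff}
Suppose that Assumptions \ref{a:design}, \ref{a:reg} and \ref{a:id}(i) hold and that $\av{J_j^2}_j\ge1/A$ for every $j$. Then Assumption \ref{a:id}(ii) holds, with a larger constant depending only on $A$, in each of the following cases:
\begin{enumerate}
\item[(a)] each difference $g_s-g_{s'}$ is a function of at most $A$ linear combinations of $x$;
\item[(b)] no jump changes sign within a face;
\item[(c)] $X$ is normal.
\end{enumerate}
\end{proposition}

Case (a) covers the linear and endogenous models of Remark \ref{rem:endo}, and all H\"older regimes when $d$ is bounded. In cases (b) and (c) the jumps may depend on all $d$ covariates nonparametrically.

Let $\psi_0(u)=\sgn(u)\id\{|u|<1\}$ and $\psi_1(u)=\id\{|u|<1\}-\id\{1\le|u|<2\}$. For a weight function $w$, define
\[
\cJ_{\gamma,h}(w)=h^{-1}\E\{Yw(X)\psi_0(Z\t\gamma/h)\},\qquad
\cU_{\gamma,h}(w)=\E\{Yw(X)\psi_1(Z\t\gamma/h)\}.
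\]
The next result shows that the first contrast measures the jump and the second measures the displacement of $\gamma$ from a boundary.

\begin{proposition}\label{prop:exp}
Let Assumptions \ref{a:design}, \ref{a:reg} and \ref{a:id}(i) hold, and put $\nu=1/(24A)$. There are $C,c>0$ depending only on $A$ such that, for every polynomial $w$, $\gamma\in\Gamma$ and $0<h\le1/(2A)$,
\begin{equation}\label{eq:far}
|\cJ_{\gamma,h}(w)|\le C\norm w_{1,2}\Big[h^\nu+\sum_{j=1}^L\{h/\dist(\gamma,\gamma_j)\}^{1/12}\Big].
\end{equation}
If moreover $\theta=\norm{\gamma-\gamma_j}\le h$, then for every unit $a\in\R^{d+1}$,
\begin{align}
|\cJ_{\gamma,h}(w\,z\t a)-\av{J_jw\,z\t a}_j|&\le C\norm w_{1,2}(h^\nu+\theta/h),\label{eq:jump}\\
|\cU_{\gamma,h}(w)+\av{J_jw\,z\t(\gamma-\gamma_j)}_j|&\le C\norm w_{1,2}(h^{1+\nu}+\theta e^{-ch/\theta}).\label{eq:shift}
\end{align}
\end{proposition}

The constants involve neither $d$ nor the degree of $w$. Suppose that a vector of weights $W$ makes $\av{J_jWz\t}_j$ close to the identity on the tangent space. By \eqref{eq:shift}, $\gamma+\cU_{\gamma,h}(W)$ is then much closer to $\gamma_j$ than $\gamma$ is. By \eqref{eq:jump}, such weights can be learned without learning $J_j$.

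\subsection{The estimator}

The procedure has tuning constants $k,d_0,\lambda,\delta,h_*,h_0,B$, which will depend only on $A$. Put
\[
\tau=T^{-1/8},\qquad h_i=2^{-i}h_0,\qquad I=\lfloor\log_2(h_0T/d)\rfloor,
\]
so that $d/T\le h_I<2d/T$. Take successive time blocks $\cB_1,\cB_2,\cR_0,\dots,\cR_{I-1},\cB_3,\cB_4$, separated by gaps of length $\lceil\sqrt T\rceil$, with sizes
\[
|\cB_l|=\lfloor T/8\rfloor,\qquad |\cR_i|=\lfloor T/\{8(I-i)^2\}\rfloor.
\]
They fit in the sample for large $T$; otherwise the output is arbitrary. Let $\E_l$ and $\E_{\cR_i}$ denote averages over $\cB_l$ and $\cR_i$. The last two blocks are used only in Section 5. With $\Phi(x)$ the vector of monomials of degree at most $k$, define
\[
\widehat G=\E_1\Big(\Phi\Phi\t+\sum_{l=1}^d\partial_l\Phi\,\partial_l\Phi\t\Big)+\tau\,\mathrm{Id},\qquad
\widehat D_l(\gamma,h)=h^{-1}\E_l\{Y\psi_0(Z\t\gamma/h)\Phi(X)Z\t\}.
\]

\emph{Step 1 (screening).} Let $\widehat P$ minimize $\E_1\{(Y-P(X))^2+\lambda\norm{\nabla P(X)}^2\}+\tau\cn P^2$ over $\cP_k$. Let $V$ be the span of the $\min(d_0,d)$ leading eigenvectors of $\E_1(\nabla\widehat P\,\nabla\widehat P\t)$.

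\emph{Step 2 (counting).} Form a $\delta$-net of $\{\gamma\in\Gamma:\bar\gamma\in V,\norm\gamma\le A\}$, of size bounded in terms of $A,d_0,\delta$. Accept a net point $\gamma$ if
\begin{equation}\label{eq:test}
\norm{\widehat G^{-1/2}\widehat D_2(\gamma,h_*)e_0}\ge1/(2A).
\end{equation}
Keep a maximal set of accepted points that are pairwise at least $1/(2A)$ apart in $\dist$. Call them pilots, and let $\widehat L$ be their number.

\emph{Step 3 (weights).} For each pilot $\gamma^{(0)}$, put
\[
F=\widehat G^{-1/2}\widehat D_2(\gamma^{(0)},h_0)\Pi_{\gamma^{(0)}},\qquad W(x)=F^+\widehat G^{-1/2}\Phi(x),
\]
where $F^+$ is the Moore--Penrose inverse. Let $W^B=W\id\{\norm W\le B\sqrt d\}$.

\emph{Step 4 (refinement).} For each pilot and $i=0,\dots,I-1$, compute
\[
u_i=\E_{\cR_i}\{YW^B(X)\psi_1(Z\t\gamma^{(i)}/h_i)\},
\]
and let $\gamma^{(i+1)}$ be the point of $\Gamma$ nearest to $\gamma^{(i)}+u_i\min(1,h_i/\norm{u_i})$. The final iterates $\gamma^{(I)}$ are the estimates $\widehat\gamma_1,\dots,\widehat\gamma_{\widehat L}$.

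\subsection{Selection consistency and convergence rate}

The following is our main result.

\begin{theorem}\label{thm:main}
For every $A$ there are values of the tuning constants and positive constants $C_0,C,c$, all depending only on $A$, with the following property. Let $d\ge1$, $T\ge(d+1)^{C_0}$, and let the model belong to $\cM(A,d)$. Then $\P(\widehat L\ne L)\le CT^{-c}$. For every $M\ge2$, with probability at least $1-C(\log M)^2/M-CT^{-c}$, we have $\widehat L=L$ and, after relabelling the true boundaries and changing their signs,
\[
\max_{j\le L}\norm{\widehat\gamma_j-\gamma_j}\le Md/T.
\]
\end{theorem}

\begin{corollary}\label{cor:class}
Under the conditions of Theorem \ref{thm:main}, the set of covariate values assigned to a wrong cell by the estimated boundaries has design probability $O_p(d/T)$ as $T\to\infty$.
\end{corollary}

\begin{remark}
For fixed $d$ the theorem gives the rate $1/T$ for any bounded number of hyperplanes, with endogenous splitting variables and no instruments. It includes $L=0$, so the procedure is also a consistent test for the presence of a boundary. Each boundary is treated on its own, and the possible patterns of merged regimes are never enumerated.
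\end{remark}

\section{Computation}

The only search in Steps 1--4 is over a net whose size is bounded independently of $d$ and $T$. Everything else is averaging and linear algebra. We count arithmetic operations, charging $O(N^3)$ for a spectral decomposition of order $N$.

\begin{proposition}\label{prop:cost}
With the tuning constants of Theorem \ref{thm:main}, Steps 1--4 use at most $CT(d+1)^C$ operations, where $C$ depends only on $A$.
\end{proposition}

One may ask whether the exponents of $d$ could be absolute constants. We answer this in the statistical query model \cite{kearns}, by the moment-matching method of \cite{dks}. A query with tolerance $\alpha$ is a function $\varphi$ with $|\varphi|\le1$, and the answer may be any number within $\alpha$ of $\E\varphi(X,Y)$. The quantity $\alpha^{-2}$ plays the role of a sample size.

\begin{theorem}\label{thm:sq}
For every $L\ge1$ there is an $A$ such that, for all $d$, the class $\cM(A,d)$ contains the following family. The observations are independent, the design is standard normal, the regimes are constant, and the $L$ boundaries have a common unit normal $n$. If $n$ is uniform on the sphere, there are valid answers under which any algorithm making $Q$ adaptive queries with tolerance $\alpha$ outputs a unit vector $\widehat n$ with
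\[
\P(|\widehat n\t n|\ge1/2)\le Q\alpha^{-2}(L/d)^{L/2}+4/d.
\]
\end{theorem}

\section{Confidence intervals}

We now consider inference on $v\t\gamma_j$ for a given unit vector $v$, where $\gamma_j$ is the boundary matched to $\widehat\gamma_j$ in Theorem \ref{thm:main}. Smoothing at a bandwidth slightly above the estimation error is known to give normal limits for one boundary between linear regimes in fixed dimension \cite{mbmr}. We apply the same principle to the contrast $\cU$.

\emph{Step 5.} Identify $w\in\cP_k$ with its coefficient vector. Find $\widehat w$ minimizing, to within a factor of two, the norm
\[
\norm w_\star=\{\E_1(w^2+\norm{\nabla w}^2)^3\}^{1/6}+\tau^{1/2}\cn w
\]
subject to $\Pi_{\widehat\gamma_j}\widehat D_3(\widehat\gamma_j,T^{-1/2})\t w=\Pi_{\widehat\gamma_j}v$. Set $\widehat w=0$ if the constraint is infeasible. This is a convex program in at most $(d+1)^k$ variables. With $h=d(\log T)^2/T$ and $\xi=Y\widehat w(X)\psi_1(Z\t\widehat\gamma_j/h)$, put
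\[
\widehat\vartheta=v\t\widehat\gamma_j+\E_4\xi,\qquad \widehat{\mathrm{se}}=(\E_4\xi^2/|\cB_4|)^{1/2}.
\]

The following condition is analogous to Assumption 5(i) of \cite{yanchen}. For independent observations it follows from Assumption \ref{a:design}, after enlarging $A$.

\begin{assumption}[non-clustering]\label{a:clus}
$\P(|Z_1\t\gamma_j|\le h,\ |Z_{1+t}\t\gamma_j|\le h)\le Ah^2$ for all $j$, $t\ge1$ and $h>0$.
\end{assumption}

\begin{theorem}\label{thm:clt}
The constant $C_0$ in Theorem \ref{thm:main} can be chosen so that the following holds. Let $T\to\infty$ along any sequence of models in $\cM(A,d)$ that satisfy Assumption \ref{a:clus} and $T\ge(d+1)^{C_0}$. If $\norm{\Pi_{\gamma_j}v}\ge1/A$, then
\[
(\widehat\vartheta-v\t\gamma_j)/\widehat{\mathrm{se}}\xrightarrow{d}N(0,1).
\]
With probability tending to one, $\widehat{\mathrm{se}}$ lies between two positive constant multiples of $\sqrt d\log T/T$.
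\end{theorem}

The condition on $v$ only excludes directions close to the one fixed by the normalization $\norm{\bar\gamma_j}=1$. It holds for the intercept and for any slope whose square is at most $1-A^{-2}$.

\section{Optimality and the role of the assumptions}

The rates above cannot be improved, apart from the logarithm in Theorem \ref{thm:clt}, even if the regimes and the design are known and computation is free. In this section $A$ exceeds a sufficiently large absolute constant.

\begin{theorem}\label{thm:minimax}
Let $T\ge d\ge2$. Consider independent observations with $X\sim N(0,\mathrm{Id})$ and $Y=\id\{Z\t\gamma_1>0\}+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$, and $\gamma_1$ has intercept zero and first slope at least $1/2$. These models lie in $\cM(A,d)$ and satisfy Assumption \ref{a:clus}. For any estimators $\widehat\gamma$ of $\gamma_1$ and $\widehat\vartheta$ of its last coordinate $\vartheta$,
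\[
\sup_{\gamma_1}\P\Big\{\dist(\widehat\gamma,\gamma_1)\ge\frac{d-1}{16T}\Big\}\ge\frac16,\qquad
\sup_{\gamma_1}\P\Big\{|\widehat\vartheta-\vartheta|\ge\frac{\sqrt{d-1}}{8T}\Big\}\ge\frac38.
\]
\end{theorem}

The next theorem shows that the regression function suffers from the curse of dimensionality in $\cM(A,d)$. It also shows that the boundaries suffer from it once either of our two main conditions is relaxed.

\begin{theorem}\label{thm:imposs}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] Every estimator $\widehat m$ has $\sup_{\cM(A,d)}\E\int(\widehat m-m)^2p\,dx\ge1-T2^{1-d}$.
\item[(ii)] Replace Assumption \ref{a:design} by the requirement that $p_0/2\le p\le3p_0/2$ for some $p_0$ satisfying it. Then every estimator $\widehat L$ has worst-case error probability at least $1/2-T^22^{-d-1}$.
\item[(iii)] The bound in (ii) also holds if, instead, Assumption \ref{a:id}(ii) is replaced by $\av{J_j^2}_j\ge1/A$.
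\end{enumerate}
\end{theorem}

\section{Discussion}

Under a smooth design, and with a sample size polynomial in the dimension, the boundaries in $\cM(A,d)$ can be located at the same rate as if the regimes were known. This gives an answer to both questions raised in \cite{yanchen}, under conditions that are weaker for the regimes and stronger for the design. In particular, Assumption \ref{a:design} excludes discrete covariates and densities that jump at the edge of their support, which \cite{yanchen} allows. We also add a $\beta$-mixing condition.

The results concern rates and complexity. The tuning constants require a known bound $A$, and our proof gives a large, unoptimized exponent $C_0$. We have not studied finite-sample performance. A data-driven choice of the constants and the sharp exponent for given $L$ remain open, as does the case of boundaries that approach each other as $T$ grows.

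\appendix

\section{Integrals over hyperplanes}

Throughout the appendices, $C$ and $c$ are positive constants depending only on $A$. In this appendix we assume Assumptions \ref{a:design}, \ref{a:reg} and \ref{a:id}(i). Put $g^*=1+\sum_s|g_s|$, so that $|m|\le g^*$ and $|J_j|\le g^*$. We repeatedly use the slicing formula
\begin{equation}\label{eq:slice}
\E[f(X)\id\{|Z\t\gamma|\le h\}]=\int_{-h}^h\av f_{\gamma-ue_0}\,du.
\end{equation}
For $0<\eta\le1$, the function $g_s^\eta(x)=\inf_y\{g_s(y)+(A/\eta)\norm{x-y}\}$ is $(A/\eta)$-Lipschitz, and
\begin{equation}\label{eq:lip}
0\le g_s-g_s^\eta\le A\sup_{u\ge0}\{\max(u^{1/A},u)-u/\eta\}\le A\eta^{1/A}.
\end{equation}

\begin{lemma}\label{lem:trace}
Let $\gamma\in\Gamma$, let $a\in\R^{d+1}$ be a unit vector, let $w$ be locally Lipschitz, and let $h>0$.
\begin{enumerate}
\item[(a)] $\av{|w|^{3r/4}}_\gamma\le C\norm w_{1,r}^{3r/4}$ for $2\le r\le12$.
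\item[(b)] $\av{e^{c|z\t a|}}_\gamma\le C$, $\av{(g^*)^8}_\gamma\le C$ and $\E(Y^8\id\{|Z\t\gamma|\le h\})\le Ch$.
\item[(c)] $\av{g^*|wf|}_\gamma\le C\norm w_{1,2}\av{f^6}_\gamma^{1/6}$ for every measurable $f$.
\item[(d)] If $a\in\cT(\gamma)$, then $\av{\id\{|z\t a|\le h\}}_\gamma\le Ch^{1/2}$.
\item[(e)] $\av{\id\{|z\t\gamma|\le h\}}_j\le C\{h/\dist(\gamma,\gamma_j)\}^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
An integrable, locally absolutely continuous function on a line is bounded by the integral of the absolute value of its derivative. Apply this to $fp$ on the lines parallel to $\bar\gamma$ and integrate over $H(\gamma)$. Since $\nabla p=0$ almost everywhere on $\{p=0\}$, we get
\begin{equation}\label{eq:trace}
\av{|f|}_\gamma\le\E|\partial_{\bar\gamma}f|+\E|f\,\bar\gamma\t S|
\end{equation}
whenever $\E|f|<\infty$ and $f$ is locally Lipschitz along these lines.

Taking $f=|w|^{3r/4}$ and using H\"older's inequality gives (a). For (b), apply (a) to $w=e^{c|z\t a|}$ with $r=2$, and to $w=g_s^1$ with $r=12$. Then use \eqref{eq:lip}, \eqref{eq:slice} and Assumption \ref{a:reg}(ii). Part (c) is H\"older's inequality with exponents $6,3/2,6$, followed by (a) and (b).

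For (d) we may assume $h\le1/2$ and $\bar a\ne0$. Write $a_0$ for the first element of $a$. The density of $Z\t a$ at $u$ is $\av1_{\gamma'}/\norm{\bar a}$, where $\gamma'=(a-ue_0)/\norm{\bar a}$. On $H(\gamma')$ we have $|\bar a\t x|/\norm{\bar a}=|a_0-u|/\norm{\bar a}$. Hence (b) bounds this density by $C/(\norm{\bar a}+|a_0-u|)$, which is at most $2C$ for $|u|\le1/2$. So $\P(|Z\t a|\le h)\le Ch$. The indicator in (d) is constant along $\bar\gamma$, so \eqref{eq:trace} and the Cauchy--Schwarz inequality give (d).

For (e), choose the sign of $\gamma$ so that $b=\bar\gamma\t\bar\gamma_j\ge0$. On $H_j$ we have $z\t\gamma=z\t a'$ with $a'=\gamma-b\gamma_j\in\cT(\gamma_j)$. Also $1-b\le(1-b^2)^{1/2}\le\norm{a'}$, so $\norm{\gamma-\gamma_j}\le(1+A)\norm{a'}$. Apply (d) to $a'/\norm{a'}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
Let $K_l(u)=\int_{-\infty}^u\psi_l$ for $l=0,1$. Both functions are bounded by one and vanish outside $[-2,2]$. Moreover $K_0(u)=-(1-|u|)_+$ and $|K_1(u)-u|\le|u|\id\{|u|>1\}$. We first show that, for unit $a$,
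\begin{equation}\label{eq:green}
\Big|h^{-1}\E\{Yw\,Z\t a\,\psi_l(Z\t\gamma/h)\}+\sum_i\bar\gamma\t\bar\gamma_i\,\av{J_iw\,z\t a\,K_l(z\t\gamma/h)}_i\Big|\le Ch^\nu\norm w_{1,2}.
\end{equation}

Replace $Y$ by $m(X)$, and then replace every $g_s$ by $g_s^\eta$ with $\eta=h^{1/8}$. By \eqref{eq:slice}, \eqref{eq:lip} and Lemma \ref{lem:trace}(c), this changes the left side by at most $C\eta^{1/A}\norm w_{1,2}$. Call the new regression function $m^\eta$.

On almost every line parallel to $\bar\gamma$, the function $m^\eta w\,z\t a\,K_l(z\t\gamma/h)\,p$ is piecewise Lipschitz with compact support. The integral of its derivative and the sum of its jumps therefore add to zero. Integrate this identity over the lines. A line crosses $H_i$ in the direction $\sgn(\bar\gamma\t\bar\gamma_i)$, and the projection of $H_i$ along $\bar\gamma$ has Jacobian $|\bar\gamma\t\bar\gamma_i|$. So the jumps give the sum in \eqref{eq:green}. Differentiating $K_l$ gives the expectation in \eqref{eq:green}. The derivatives of the other four factors contribute at most
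\[
C\eta^{-1}\E\big[(w^2+\norm{\nabla w}^2)^{1/2}\cdot(1+|\bar\gamma\t S|)\cdot g^*(1+|Z\t a|)\id\{|Z\t\gamma|\le2h\}\big].
\]
By H\"older's inequality with exponents $2,4,4$, together with \eqref{eq:slice} and Lemma \ref{lem:trace}(b), this is at most $C\eta^{-1}h^{1/4}\norm w_{1,2}$. This proves \eqref{eq:green}.

Inequality \eqref{eq:far} follows by taking $a=e_0$ and using Lemma \ref{lem:trace}(c) and (e).

Now let $\theta\le h$. For $i\ne j$ we have $\dist(\gamma,\gamma_i)\ge1/(2A)$. By Lemma \ref{lem:trace}(b), (c), (e) and the Cauchy--Schwarz inequality, the $i$th term of the sum in \eqref{eq:green} is at most $Ch^{1/24}\norm w_{1,2}$. For the $j$th term, note that $|1-\bar\gamma\t\bar\gamma_j|\le\theta^2$, and that $z\t\gamma=z\t\Delta$ on $H_j$, where $\Delta=\gamma-\gamma_j$. Then \eqref{eq:jump} follows from $|K_0(z\t\Delta/h)+1|\le|z\t\Delta|/h$ and Lemma \ref{lem:trace}(b), (c). For \eqref{eq:shift}, take $a=e_0$, multiply \eqref{eq:green} by $h$, and use Lemma \ref{lem:trace}(c) with
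\[
\av{|z\t\Delta|^6\id\{|z\t\Delta|>h\}}_j^{1/6}\le C\theta e^{-ch/\theta},
\]
which follows from Lemma \ref{lem:trace}(b).
\end{proof}

We need a classical fact on weighted polynomial approximation.

\begin{lemma}\label{lem:poly}
Fix an integer $r$ and $\alpha,\eta>0$. Consider a family of functions on $\R^r$ with a common bound and a common modulus of continuity. There is a finite set of polynomials such that every $\varphi$ in the family satisfies $|\varphi(y)-R(y)|\le\eta e^{\alpha\norm y}$ on $\R^r$ for some $R$ in the set.
\end{lemma}

\begin{proof}
The functions $\varphi e^{-\alpha\norm y}$ are totally bounded in the space of continuous functions vanishing at infinity, by the Arzel\`a--Ascoli theorem. It suffices to show that the functions $Re^{-\alpha\norm y}$ are dense in that space. Suppose a finite signed measure $\mu$ annihilates them. The Fourier transform of $e^{-\alpha\norm y}\mu(dy)$ is real analytic, and all its derivatives vanish at zero. Hence $\mu=0$, and the Hahn--Banach theorem applies.
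\end{proof}

The next lemma shows that one polynomial correlated with the jump suffices to detect every displacement of the boundary.

\begin{lemma}\label{lem:rank}
Let Assumption \ref{a:id}(ii) also hold. There are $k_1\ge A$ and $c_0>0$, depending only on $A$, with the following property. If $\gamma\in\Gamma$, $\norm{\gamma-\gamma_j}\le1/(2A)$ and $a\in\cT(\gamma)$ is a unit vector, then some $w\in\cP_{k_1}$ satisfies
\[
\norm w_{1,6}\le1,\qquad\cn w\le C(d+1)^C,\qquad\av{J_jw\,z\t a}_j\ge c_0.
\]
\end{lemma}

\begin{proof}
On $H_j$ we have $z\t a=z\t a'$, where $a'=a-(\bar a\t\bar\gamma_j)\gamma_j\in\cT(\gamma_j)$. Since $|\bar a\t\bar\gamma_j|\le\norm{\gamma-\gamma_j}$, we have $\norm{a'}\ge1/2$. It is therefore enough to treat unit $a\in\cT(\gamma_j)$.

By Lemma \ref{lem:poly}, choose $R$ with $|R(u)-u/(u^2+\eta^2)|\le\eta e^{\alpha|u|}$. Then
\[
|1-uR(u)|\le\id\{|u|\le\eta^{1/2}\}+\eta+\eta|u|e^{\alpha|u|}.
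\]
Take $\alpha$ small. By Lemma \ref{lem:trace}(b)--(d),
\[
\av{J_jq_jR(z\t a)\,z\t a}_j\ge1/A-C\eta^{1/24}\ge1/(2A)
\]
for a small $\eta$ depending only on $A$. The polynomial $R$ now depends only on $A$, and all moments of $Z\t a$ are bounded. H\"older's inequality gives $\norm{q_jR(z\t a)}_{1,6}\le C$. Take $w=q_jR(z\t a)/C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
Some face $\{x\in H_j:s_iz\t\gamma_i>0,\ i\ne j\}$ contributes at least $2^{-A}/A$ to $\av{J_j^2}_j$. On this face $J_j=g_s-g_{s'}$ for fixed $s,s'$. Since $\av1_j$ and $\av{J_j^4}_j$ are bounded, the part of the face where $|J_j|\ge c$ has $\av\cdot_j$-mass at least $c$. By Lemma \ref{lem:trace}(e), at least half of that mass remains after removing the points within a small constant distance of another boundary.

Let $\chi=\prod_{i\ne j}\min\{1,(s_iz\t\gamma_i)_+\}$. In case (b), put $\varphi=\pm\chi$, with the sign of the jump on the face. Otherwise put $\varphi=\chi\max\{-1,\min(1,g_s-g_{s'})\}$. In all cases $J_j\varphi\ge0$ on $H_j$ and $\av{J_j\varphi}_j\ge c$. Also $|\varphi|\le1$, and $\varphi$ has a modulus of continuity depending only on $A$.

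It now suffices to find, for any fixed $\eta\in(0,1)$, a polynomial $q$ with $\av{(q-\varphi)^2}_j\le C\eta^2$, with degree and $\norm q_{1,8}$ bounded in terms of $(A,\eta)$, and with coefficients bounded polynomially in $d$. Indeed, $\av{J_jq}_j\ge c/2$ for small $\eta$, and we rescale $q$.

In cases (a) and (b), $\varphi$ is a function of $y=O\t x$, where $O$ has at most $2A$ orthonormal columns. Lemma \ref{lem:trace}(b) and H\"older's inequality give $\av{e^{2\alpha\norm y}}_j\le C$ for small $\alpha$. Take $q=R(O\t x)$ with $R$ from Lemma \ref{lem:poly}.

In case (c), let $X\sim N(\mu,\Sigma)$. Assumption \ref{a:design} bounds $\norm\mu$, $\norm\Sigma$ and $\norm{\Sigma^{-1}}$. Put $y=O\t\Sigma^{-1/2}(x-\mu)$, where the columns of $O$ form an orthonormal basis of $(\Sigma^{1/2}\bar\gamma_j)^\perp$. Then $y$ is standard normal both under the law of $X$ and under the normalized measure $\av\cdot_j$. As in \eqref{eq:lip}, the restriction of $\varphi$ to $H_j$ is within $\eta$ of a $\Lambda$-Lipschitz function of $y$, with $\Lambda=\Lambda(A,\eta)$. Let $q$ be the Hermite expansion of that function up to degree $r=\lceil\Lambda^2/\eta^2\rceil$. Its squared $L^2$ error is at most $\Lambda^2/r$. The $L^2$ norms of $q$ and of its gradient in $y$ are at most $2$ and $\Lambda$. Gaussian polynomials of degree $r$ satisfy $\norm f_{L^8}\le7^{r/2}\norm f_{L^2}$ \cite[Chapter 5]{janson}. Applying this to $q$ and its partial derivatives, with Minkowski's inequality, bounds $\norm q_{1,8}$. Finally, the Hermite coefficients are bounded, so the monomial coefficients are polynomially bounded in $d$.
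\end{proof}

\section{Proofs for the estimator}

\subsection{Preliminary reductions}

The constants $C,c$ never depend on the tuning constants, whereas $C',c'$ may. We write $\zeta_T$ for any quantity bounded in absolute value by $C'(d+1)^{C'}T^{-c'}$. Only finitely many such bounds are used. We choose $C_0$ last, so large that under $T\ge(d+1)^{C_0}$ each of them is $O(T^{-c'})$, even after multiplication by $\sqrt d\log T$. We may assume that $T$ exceeds any given constant.

The joint law of $n$ blocks separated by gaps of length $l$ is within $(n-1)\beta(l)$, in total variation, of the product of their laws \cite[Corollary 2.7]{binyu}. At the cost of an error $O(1/T)$ in probabilities, we therefore treat the blocks as independent. For any set $\cB$ of time points and any fixed square integrable vector function $f$ of one observation, Assumption \ref{a:mix} gives
\begin{equation}\label{eq:var}
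\E\norm{\E_{\cB}f-\E f}^2\le(1+2A)\E\norm f^2/|\cB|.
\end{equation}
In population expectations, fitted functions and fitted boundaries are held fixed.

By \eqref{eq:var}, with probability $1-\zeta_T$, the $\cB_1$-averages of $Y^2$, of the entries of $Y\Phi$ and of all monomials of degree at most $6k$ are within $T^{-9/20}$ of their means. We work on this event. Expanding in monomials and using $9/20>3/8$, we obtain for all $w\in\cP_k$
\[
|(\E_1-\E)(w^2+\norm{\nabla w}^2)^l|\le\tau^l\cn w^{2l},\qquad l=1,3.
\]
Write $\norm w_G^2=w\t\widehat Gw$. It follows that
\begin{equation}\label{eq:norms}
\norm w_{1,2}^2\le\norm w_G^2\le\norm w_{1,2}^2+2\tau\cn w^2,\qquad
\norm w_{1,6}\le\norm w_\star\le\norm w_{1,6}+2\tau^{1/2}\cn w.
\end{equation}

For fixed $\gamma$ and $T^{-1/2}\le h\le1$, \eqref{eq:var} and Lemma \ref{lem:trace}(b) bound the mean squared Frobenius error of $\widehat D_l(\gamma,h)$ by $C'(d+1)^{k+1}/(Th)$. So the error is at most $T^{-1/8}$ with probability $1-\zeta_T$. Since $\cn w\le T^{1/16}\min(\norm w_G,\norm w_\star)$, on that event
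\begin{equation}\label{eq:D}
|w\t\widehat D_l(\gamma,h)a-\cJ_{\gamma,h}(w\,z\t a)|\le T^{-1/16}\min(\norm w_G,\norm w_\star)\norm a
\end{equation}
for all $w\in\cP_k$ and all $a$. The net has bounded size and depends only on $\cB_1$. We may thus assume \eqref{eq:D} for $l=2$, all net points and $h\in\{h_*,h_0\}$. We call the intersection of these events the \emph{good event}. It has probability $1-\zeta_T$.

\subsection{The steps of the algorithm}

\begin{lemma}[screening]\label{lem:screen}
Given $\delta\in(0,1/2)$, there are $k\ge k_1$, $\lambda$ and $d_0$, depending only on $(A,\delta)$, such that on the good event every $\bar\gamma_j$ is within $\delta$ of $V$.
\end{lemma}

\begin{proof}
Write $P=\widehat P$. Comparison with the zero polynomial gives
\begin{equation}\label{eq:energy}
\E_1(Y-P)^2+\lambda\E_1\norm{\nabla P}^2+\tau\cn P^2\le\E_1Y^2\le C_1,
\end{equation}
where $C_1$ depends only on $A$. In particular $\cn P\le CT^{1/16}$. So the empirical and population means of the quadratic expressions below differ by $\zeta_T$, and $\E P^2\le C$. Take $d_0\ge C_1/\lambda$. The matrix in Step 1 has trace at most $C_1/\lambda$, so every unit $u\perp V$ has $\E_1(\partial_uP)^2\le1$, and hence $\E(\partial_uP)^2\le2$.

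Suppose that $\bar\gamma_j$ is farther than $\delta$ from $V$. Then some such $u$ has $b=u\t\bar\gamma_j>\delta$. We show that $P$ cannot reproduce the jump across $H_j$. For an auxiliary bandwidth $h$, we have $h^{-1}\psi_0(z\t\gamma_j/h)=b^{-1}\partial_uK_0(z\t\gamma_j/h)$. Integration by parts along $u$ gives
\begin{align*}
h^{-1}|\E\{Pq_j\psi_0(Z\t\gamma_j/h)\}|
&\le\delta^{-1}\E\big[\id\{|Z\t\gamma_j|\le h\}\,|q_j\partial_uP+P\partial_uq_j+Pq_j\,u\t S|\big]\\
&\le C\delta^{-1}h^{1/8}.
\end{align*}
Here $P$ and $\partial_uP$ are bounded in $L^2$, $q_j$ and $\partial_uq_j$ in $L^8$, and $u\t S$ in $L^4$, while the indicator has $L^8$ norm at most $Ch^{1/8}$. On the other hand, \eqref{eq:jump} gives $\cJ_{\gamma_j,h}(q_j)\ge1/A-Ch^\nu$. Fix $h=h(A,\delta)$ so small that
\[
\E\{(Y-P)q_j\psi_0(Z\t\gamma_j/h)\}\ge h/(2A).
\]

The variable $Z\t\gamma_j$ has density at most $C$ and a bounded exponential moment. Approximate $\psi_0(\cdot/h)$ in $L^4(\R)$ by a continuous function with compact support, and apply Lemma \ref{lem:poly}. This gives a polynomial $R$, depending only on $(A,\delta)$, for which $R(Z\t\gamma_j)$ is so close to $\psi_0(Z\t\gamma_j/h)$ in $L^4$ that $\phi=q_jR(z\t\gamma_j)$ satisfies
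\[
\E\{(Y-P)\phi\}\ge h/(4A).
\]
Choose $k\ge\max(k_1,A+\deg R)$. The normal equation of Step 1 in the direction $\phi$, the Cauchy--Schwarz inequality and \eqref{eq:energy} give
\[
\E_1\{(Y-P)\phi\}\le C_1^{1/2}(\lambda\E_1\norm{\nabla\phi}^2+\tau\cn\phi^2)^{1/2}\le C_2\lambda^{1/2}+\zeta_T,
\]
where $C_2$ depends only on $(A,\delta)$. The last two displays are incompatible if $C_2\lambda^{1/2}\le h/(8A)$.
\end{proof}

\begin{lemma}[counting]\label{lem:count}
Given $0<\theta_0\le1/(8A)$, there are $h_*$ and $\delta$, depending only on $(A,\theta_0)$, with the following property. With the choices of Lemma \ref{lem:screen}, on the good event $\widehat L=L$, and each boundary is within $\theta_0$ in $\dist$ of exactly one pilot.
\end{lemma}

\begin{proof}
The statistic in \eqref{eq:test} equals $\sup\{w\t\widehat D_2(\gamma,h_*)e_0:\norm w_G\le1\}$. Suppose $\gamma$ is farther than $\theta_0$ from every boundary. By \eqref{eq:far}, \eqref{eq:norms} and \eqref{eq:D}, the statistic is at most $C\{h_*^\nu+(h_*/\theta_0)^{1/12}\}+\zeta_T$. Fix $h_*$ so small that such points are rejected.

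By Lemma \ref{lem:screen}, some net point is within $3\delta$ of $\gamma_j$. At that point take $w=q_j$, for which $\norm{q_j}_G\le1+\zeta_T$. By \eqref{eq:jump} and \eqref{eq:D}, the statistic is at least $1/A-C(h_*^\nu+\delta/h_*)-\zeta_T$. So the point is accepted if $h_*$, and then $\delta$, are small enough.

The accepted points therefore form $L$ nonempty groups of diameter at most $1/(4A)$, at mutual distance at least $3/(4A)$. Step 2 keeps one point from each.
\end{proof}

We will use an elementary bound. If $\gamma,\gamma'\in\Gamma$ and $\Delta=\gamma-\gamma_j$, then $\bar\Delta$ is orthogonal to $\bar\gamma+\bar\gamma_j$, and so
\begin{equation}\label{eq:tangent}
\norm{\Delta-\Pi_{\gamma'}\Delta}=|\bar\Delta\t\{\bar\gamma'-(\bar\gamma+\bar\gamma_j)/2\}|\le\norm\Delta(\norm{\gamma'-\gamma_j}+\norm\Delta).
\end{equation}

\begin{lemma}[contraction]\label{lem:contract}
There are $\kappa\in(0,1/4)$, $h_0\in(0,1/(2A))$ and $B$, depending only on $A$, such that the following holds on the good event for any $k\ge k_1$. If a pilot satisfies $\norm{\gamma^{(0)}-\gamma_j}\le\kappa h_0$, then its weights satisfy
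\[
\norm{\gamma+\cU_{\gamma,h}(W^B)-\gamma_j}\le\kappa h/8
\]
for all $0<h\le h_0$ and all $\gamma\in\Gamma$ with $\norm{\gamma-\gamma_j}\le\kappa h$.
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_{\gamma^{(0)}}$ and $\widehat D=\widehat D_2(\gamma^{(0)},h_0)$. For a unit $a\in\cT(\gamma^{(0)})$, we have $\norm{Fa}=\sup\{w\t\widehat Da:\norm w_G\le1\}$. Insert the polynomial of Lemma \ref{lem:rank} and use \eqref{eq:jump}, \eqref{eq:norms} and \eqref{eq:D}. For small $\kappa$ and $h_0$ this gives
\[
\norm{Fa}\ge c_0-C(h_0^\nu+\kappa)-\zeta_T\ge c_0/2.
\]
Hence $F^+F=\Pi$ and $\norm{F^+}\le2/c_0$. For every $a\in\R^{d+1}$,
\begin{equation}\label{eq:W}
\norm{a\t W}_{1,2}\le\norm{a\t W}_G=\norm{(F^+)\t a}\le C\norm a.
\end{equation}

Let $Q=\av{J_jWz\t}_j$. Lemma \ref{lem:trace}(c) gives $\norm Q\le C$. By \eqref{eq:jump}, \eqref{eq:D} and \eqref{eq:W}, $Q$ is within $C(h_0^\nu+\kappa)+\zeta_T$ of $F^+\widehat G^{-1/2}\widehat D$ in operator norm. Multiplying on the right by $\Pi$ shows that $\norm{Q\Pi-\Pi}$ obeys the same bound. For $\Delta=\gamma-\gamma_j$, inequality \eqref{eq:tangent} then yields
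\[
\norm{\Delta-Q\Delta}\le\{C(h_0^\nu+\kappa)+\zeta_T\}\kappa h.
\]
Applying \eqref{eq:shift} to $a\t W$ for all unit $a$ gives
\[
\norm{\cU_{\gamma,h}(W)+Q\Delta}\le C(h_0^\nu+\kappa e^{-c/\kappa})h.
\]

It remains to bound the effect of truncation. The function $f=\norm W/\sqrt d$ is locally Lipschitz. Summing the squares of \eqref{eq:W} over a basis gives $\norm f_{1,2}\le C$. By Lemma \ref{lem:trace}(a), $\av{\id\{f>B\}}_{\gamma'}\le CB^{-3/2}$ for every $\gamma'\in\Gamma$. By \eqref{eq:slice} and Lemma \ref{lem:trace}(c), again applied to $a\t W$,
\[
\norm{\cU_{\gamma,h}(W^B)-\cU_{\gamma,h}(W)}\le CB^{-1/4}h.
\]
The three bounds add up to at most $\{C(\kappa^2+h_0^\nu+B^{-1/4})+\zeta_T\}h$. Choose $\kappa$, then $h_0$, then $B$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\kappa,h_0,B$ from Lemma \ref{lem:contract}. Take $h_*,\delta$ from Lemma \ref{lem:count} with $\theta_0=\kappa h_0$, and then $k,\lambda,d_0$ from Lemma \ref{lem:screen}. On the good event $\widehat L=L$. After relabelling and sign changes, which preserve the assumptions, the $j$th pilot is within $\kappa h_0$ of $\gamma_j$.

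Fix $j$. Say that round $i$ fails if $\norm{u_i-\cU_{\gamma^{(i)},h_i}(W^B)}>\kappa h_i/8$. Given the earlier blocks, the summands of $u_i$ have second moment at most $CB^2dh_i$. Since $h_i\ge2^{I-i}d/T$, \eqref{eq:var} gives
\begin{equation}\label{eq:fail}
\P(\text{round }i\text{ fails})\le\frac{C'd}{|\cR_i|h_i}\le C'(I-i)^22^{-(I-i)}.
\end{equation}

Suppose $\norm{\gamma^{(i)}-\gamma_j}\le\kappa h_i$ and round $i$ does not fail. By Lemma \ref{lem:contract}, $\norm{\gamma^{(i)}+u_i-\gamma_j}\le\kappa h_i/4$. In particular $\norm{u_i}\le h_i$, so the step is not shortened. Passing to the nearest point of $\Gamma$ at most doubles the distance to any point of $\Gamma$. Thus $\norm{\gamma^{(i+1)}-\gamma_j}\le\kappa h_{i+1}$.

Let $i^*$ be the first round that fails, with $i^*=I$ if none does. Then $\norm{\gamma^{(i^*)}-\gamma_j}\le\kappa h_{i^*}$. Each round $i\ge i^*$ moves the iterate by at most $2h_i$. Hence
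\[
\norm{\widehat\gamma_j-\gamma_j}\le5h_{i^*}\le10\cdot2^{I-i^*}d/T.
\]
For $M\ge20$, an error above $Md/T$ requires a failure in a round with $2^{I-i}>M/10$. By \eqref{eq:fail}, this has probability at most $C'(\log M)^2/M$. Sum over $j\le A$, and enlarge the constant to cover $M<20$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
Put $\Delta=\widehat\gamma_j-\gamma_j$. If the signs of $z\t\widehat\gamma_j$ and $z\t\gamma_j$ differ, then $|z\t\gamma_j|\le|z\t\Delta|$. By slicing and Lemma \ref{lem:trace}(b), the design probability of this event is at most $C\int e^{-c|u|/\norm\Delta}du\le C\norm\Delta$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
There are at most $(d+1)^k$ monomials. Step 1 solves one linear system in that many unknowns and computes one spectral decomposition. Steps 2 and 3 compute a bounded number of averages and decompositions of matrices of at most that order. Step 4 evaluates $W$ at most once per observation for each of a bounded number of pilots.
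\end{proof}

\section{Proof of Theorem \ref{thm:clt}}

Write $\widehat\gamma=\widehat\gamma_j$, $\Pi=\Pi_{\widehat\gamma}$, $\Delta=\widehat\gamma-\gamma_j$, $\theta=\norm\Delta$ and $\widehat D=\widehat D_3(\widehat\gamma,T^{-1/2})$. With probability tending to one, the good event holds, $\theta\le d(\log T)^{1/2}/T$, and \eqref{eq:D} holds for $\widehat D$. Condition on any outcome of the blocks before $\cB_4$ in this event. All bounds below are uniform over such outcomes. We have $\theta/h\le(\log T)^{-3/2}$, $Th\to\infty$ and $h\le T^{-1/2}$. By \eqref{eq:jump} and \eqref{eq:D},
\begin{equation}\label{eq:precise}
|w\t\widehat Da-\av{J_jw\,z\t a}_j|\le\zeta_T\norm w_\star\norm a\qquad\text{for all }w\in\cP_k\text{ and all }a.
\end{equation}

\emph{The weight.} The set $\{\Pi\widehat D\t w:\norm w_\star\le1\}$ is a compact convex subset of $\cT(\widehat\gamma)$. By Lemma \ref{lem:rank}, \eqref{eq:norms} and \eqref{eq:precise}, its support function is at least $c_0/2$ in every unit direction of $\cT(\widehat\gamma)$. So it contains the ball of radius $c_0/2$ in that space. The program in Step 5 is therefore feasible, and $\norm{\widehat w}_{1,6}\le\norm{\widehat w}_\star\le C$.

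\emph{The bias.} The constraint gives $\widehat w\t\widehat D\Pi\Delta=v\t\Pi\Delta$, and \eqref{eq:tangent} gives $\norm{\Delta-\Pi\Delta}\le2\theta^2$. By \eqref{eq:precise} and Lemma \ref{lem:trace}(c), $\av{J_j\widehat w\,z\t\Delta}_j=v\t\Delta+\zeta_T\theta$. Then \eqref{eq:shift} gives
\begin{equation}\label{eq:bias}
|v\t\Delta+\E\xi|\le\zeta_Th=o\{(h/T)^{1/2}\},
\end{equation}
because $(Th)^{1/2}=\sqrt d\log T$.

\emph{Moments.} Lemma \ref{lem:trace}(a) with $r=6$ gives $\E(|\widehat w|^{9/2}\id\{|Z\t\widehat\gamma|\le2h\})\le Ch$. Since $1/8+2/9<2/5$, H\"older's inequality and Lemma \ref{lem:trace}(b) give
\begin{equation}\label{eq:mom}
\E|\xi|^r\le Ch,\qquad1\le r\le5/2.
\end{equation}
For a lower bound, let $a=\Pi v/\norm{\Pi v}$. Then $\widehat w\t\widehat Da=\norm{\Pi v}\ge1/A-2\theta$. By \eqref{eq:precise} and \eqref{eq:jump}, $\cJ_{\widehat\gamma,h}(\widehat w\,z\t a)\ge1/(2A)$ for large $T$. Since $|\psi_0|\le|\psi_1|$, the Cauchy--Schwarz inequality gives $\{h/(2A)\}^2\le Ch\,\E\xi^2$. Thus
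\begin{equation}\label{eq:varxi}
ch\le\E\xi^2\le Ch.
\end{equation}
If $\xi_t\ne0$, then $|Z_t\t\gamma_j|\le3h$ or $|Z_t\t\Delta|>h$. The second event has probability at most $Ce^{-ch/\theta}\le h^2$. By Assumption \ref{a:clus} and H\"older's inequality, for $s\ne t$,
\begin{equation}\label{eq:pair}
\P(\xi_s\xi_t\ne0)\le Ch^2,\qquad\E|\xi_s\xi_t|\le Ch^{4/5}(h^2)^{1/5}=Ch^{6/5}.
\end{equation}

\emph{The normal limit.} Divide $\cB_4$ into long runs of length $\ell=\lfloor T^{1/20}\rfloor$, separated by short runs of length $\lfloor T^{1/40}\rfloor$. By \eqref{eq:var}, the sum of $\xi_t$ over the observations outside the complete long runs has variance $o(Th)$. Since $T\beta(\lfloor T^{1/40}\rfloor)\to0$, the long runs may be treated as independent.

Let $\Xi$ be the sum of $\xi_t$ over one long run. By \eqref{eq:mom}--\eqref{eq:pair}, $|\E\Xi|\le C\ell h\to0$ and
\[
\operatorname{Var}\Xi=\ell\,\E\xi^2+O(\ell^2h^{6/5})=\ell\,\E\xi^2\{1+o(1)\}.
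\]
Fix $\eta>0$ and split according to whether the run has at most one nonzero term. The probability of two or more is at most $C\ell^2h^2$, and $\norm\Xi_{L^{5/2}}\le C\ell h^{2/5}$. Therefore
\begin{align*}
\E(\Xi^2\id\{\Xi^2>\eta Th\})&\le\ell\,\E(\xi^2\id\{\xi^2>\eta Th\})+C\ell^2h^{4/5}(\ell^2h^2)^{1/5}\\
&\le C\ell h\{(\eta Th)^{-1/4}+\ell^{7/5}h^{1/5}\}=o(\ell h).
\end{align*}
Centering does not affect this bound, since $(\E\Xi)^2=o(\ell h)$. Lindeberg's theorem gives
\[
(|\cB_4|/\E\xi^2)^{1/2}(\E_4\xi-\E\xi)\xrightarrow{d}N(0,1).
\]

\emph{The standard error.} Split $\xi^2$ at the level $(Th)^{1/2}$. By \eqref{eq:mom}, the upper part has mean at most $Ch(Th)^{-1/8}=o(h)$. By \eqref{eq:var}, the average of the lower part has variance at most $C(Th)^{1/2}h/T=o(h^2)$. So $\E_4\xi^2/\E\xi^2\to1$ in probability. Together with \eqref{eq:bias} and \eqref{eq:varxi}, this proves the theorem. \qed

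\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:sq}]
The step functions on $\R$ with knots $1,\dots,L$ form a space of dimension $L+1$. So there is one, $\mu$, with $\max|\mu|=1$ that is orthogonal under $N(0,1)$ to all polynomials of degree less than $L$. It jumps at every knot. Otherwise it would change sign at most $L-1$ times, and some polynomial of degree less than $L$ would have a positive inner product with it.

Let $X\sim N(0,\mathrm{Id})$ and $Y\in\{-1,1\}$ with $\E(Y\mid X)=\mu(n\t X)$. This model lies in $\cM(A,d)$ for an $A$ depending only on $L$, with constant $q_j$. Compare it with the null law under which $Y$ is an independent fair sign. The two expectations of a query $\varphi$ differ by
\[
(\mathsf Kf)(n)=\E\{f(X)\mu(n\t X)\},\qquad f=\{\varphi(\cdot,1)-\varphi(\cdot,-1)\}/2.
\]
Regard $\mathsf K$ as an operator from Gaussian $L^2$ to $L^2$ of the uniform law on the sphere. The kernel of $\mathsf K\mathsf K^*$ is $\sum_{i\ge L}\mu_i^2(n\t n')^i$, where the $\mu_i$ are the normalized Hermite coefficients of $\mu$. It is at most $|n\t n'|^L$ in absolute value. Schur's test gives
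\[
\norm{\mathsf K}^2\le\E|n_1|^L\le\{(2L-1)!!/d^L\}^{1/2}\le(L/d)^{L/2}.
\]
So the null expectation is a valid answer to a fixed query, except with probability at most $\alpha^{-2}(L/d)^{L/2}$ over $n$.

Answer with the null expectation whenever it is valid. Given the algorithm's internal randomness, the queries and the output along the sequence of null answers do not depend on $n$. A fixed unit vector $\widehat n$ has $\P(|\widehat n\t n|\ge1/2)\le4/d$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Membership in the class is immediate, with $q_1=1$. Put $r=d-1$ and $b=\sqrt r/(8T)$. Let $\omega$ be uniform on $\{-1,1\}^r$, and let $\bar\gamma_1=((1-rb^2)^{1/2},b\omega\t)\t$. The Kullback--Leibler divergence of the sample from that with normal $(1,0,\dots,0)\t$ is
\[
\frac T{2\pi}\arcsin(b\sqrt r)\le\frac{Tb\sqrt r}4=\frac r{32}.
\]
This bounds the mutual information between $\omega$ and the sample. By independence of the signs and symmetry, each $\omega_l$ has mutual information at most $1/32$ with the sample. By Pinsker's inequality, any guess of $\omega_l$ is wrong with probability at least $1/2-1/8$. Guessing by the sign of $\widehat\vartheta$ proves the second bound.

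For the first bound, orient $\widehat\gamma$ so that its first slope is nonnegative, and guess $\omega$ by the signs of its other slopes. The expected fraction of wrong guesses is at least $3/8$, so the fraction is at least $1/4$ with probability at least $1/6$. On that event $\norm{\widehat\gamma-\gamma_1}\ge b\sqrt r/2=r/(16T)$, while $\norm{\widehat\gamma+\gamma_1}\ge1/2$ always.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:imposs}]
Write $X=(U,X')$ with $U$ scalar. Let $p_0$ be the density under which the coordinates are independent, $U\sim N(0,1)$, and each coordinate of $X'$ is a uniform draw from $\{-2,2\}$ plus independent noise with density proportional to $(1-u^2)_+^4$. The coordinates are symmetric and sub-Gaussian, and their scores are symmetric with finite fourth moments. So $p_0$ satisfies Assumption \ref{a:design} with an absolute constant.

The vector $X'$ falls uniformly into one of $2^{d-1}$ cubes at mutual distance at least two. Attach independent fair signs $\omega$ to the cubes. Let $g_\omega$ be a $1$-Lipschitz function, bounded by one, that equals the attached sign on each cube. Observations are independent given $\omega$. Two of them share a cube with probability at most $T^22^{-d}$.

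(i) Take $X\sim p_0$ and $Y=g_\omega(X')$. The signs of the unvisited cubes are independent of the data, and these cubes have design probability at least $1-T2^{1-d}$. The Bayes risk is at least this amount.

(ii) In the first model, $X$ has density $p_0\{1+g_\omega(x')\sgn(u)/2\}$ and $Y=g_\omega(X')$, so $L=0$. In the second, $X\sim p_0$ and $Y\in\{-1,1\}$ has conditional mean $\sgn(U)/2$, so $L=1$. Both belong to the relaxed class. In both, the cubes of the observations are independent and uniform. Given that these cubes are distinct, and after averaging over $\omega$, the two samples have the same law. Indeed, the observations are then independent, each with density proportional to $p_0(x)\{1+y\sgn(u)/2\}$ on its cube. The total variation distance is thus at most $T^22^{-d}$, and any test has average error probability at least $(1-T^22^{-d})/2$.

(iii) Take $X\sim p_0$ and compare $Y=g_\omega(X')$ with $Y=g_\omega(X')\sgn(U)$. The first model has $L=0$. The second has $L=1$ and $\av{J_1^2}_1=4/\sqrt{2\pi}$. Given covariates in distinct cubes, the responses are independent fair signs under both mixtures. Conclude as in (ii).
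\end{proof}

\end{document}
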